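# How Random Must an Optimal Sample Be?

Claude

*Autonomous unpublished manuscript*

### Lower bounds and checksum equilibria in Fisher games

**Abstract.** In Konczer's Fisher game a player reads $N$ bits of an adversarial sequence of length $M$ and guesses whether the sequence has $K_A$ or $K_B$ ones. The known equilibrium uses all $\binom MN$ samples and a threshold $k^*$. For $N\le K_A<K_B\le M-N$, we prove that every exactly optimal strategy uses at least $\binom M\kappa/\binom N\kappa^2$ different samples, where $\kappa=\max(k^*,N-k^*)\ge N/2$. We then let $M\to\infty$ and construct equilibria showing that the exponent $\kappa$ is asymptotically sharp for large $N$ and nearby densities in $(0,1)$. This construction assumes that neither the gap between the densities nor either tie-breaking probability is exponentially small in $N$. For almost every fixed pair of densities and all large $N$, the exponent can be reduced from $N$ by a constant fraction.

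## 1 Brief introduction

> *Any one who considers arithmetical methods of producing random digits is, of course, in a state of sin.*
> — John von Neumann [2]

Konczer [1] derives random sampling from a guessing game with deterministic rules. In the symmetric equilibrium of this Fisher game, the statistician draws uniformly from all $\binom MN$ samples. Konczer points out that the game is degenerate, so other equilibria may exist. This work asks how few samples an equilibrium can use.

Suppose that no observation excludes either scenario. Theorem 2.1 shows that, for fixed $N$, every equilibrium uses at least a constant times $M^{\max(k^*,N-k^*)}$ samples. At most half of the exponent can therefore be saved.

Theorem 3.1 gives matching examples in the limit of long sequences. If $N$ is large and both densities are close to $x$, the best exponent is close to $\max(x,1-x)N$. The theorem excludes exponentially small density gaps and tie-breaking probabilities. The samples in these examples satisfy checksum constraints, and the resulting bias is cancelled exactly by the way ties are broken. Theorem 3.2 saves a constant fraction of the exponent for almost every fixed pair of densities and all large $N$. Proposition 3.3 shows that, without ties, it can be impossible to omit a single sample.

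**Related work:** The minimax property of uniform randomization is classical [3, 4], and its scope in experimental design is still being explored [5, 6]. Wynn [7] reduces the support of a sampling plan while preserving chosen inclusion probabilities. Our last construction step is a convexity argument of that kind. It cannot be applied directly, because the error probability of a test generally involves inclusion probabilities of all orders up to $N$. If a loss of $\varepsilon$ in the winning rate is allowed, $O(M/\varepsilon^2)$ samples suffice [8, 9]. We know of no earlier lower bound, or reduction of the exponent, for exact equilibria of Fisher games.

Our lower bound uses Gottlieb's rank theorem [10] and resembles the degree and sparsity arguments for subset sum in [11, 12]. The construction uses random Cayley graphs [16] and Cartan's extension theorem [13]. The idea of extending polynomials from a subvariety at subexponential cost comes from complex and arithmetic geometry; see [14, 15].

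## 2 Finite Fisher games

### 2.1 Description of the game

**Definition 2.1 (Fisher game [1]).** For $\theta\in\{A,B\}$, let $\mathcal K_\theta\subset\{0,1\}^M$ be the set of sequences with $K_\theta$ ones. Player 2 selects $\theta$ and $T\in\mathcal K_\theta$. Player 1 reads the bits of $T$ at $N$ distinct indices, and wins if she names $\theta$.

Throughout, we assume
$$1\le N\le K_A<K_B\le M-N. \tag{1}$$

**The symmetric equilibrium:** Let $p_k(\theta)>0$ be the hypergeometric probability of seeing $k$ ones in a uniform sample. Define an integer $k^*$ and $\nu^*\in[0,1)$ by
$$\sum_{k<k^*}\big(p_k(A)+p_k(B)\big)+\nu^*\big(p_{k^*}(A)+p_{k^*}(B)\big)=1. \tag{2}$$
The main theorem on Fisher games in [1] gives the following equilibrium.

- Player 1 samples uniformly. She guesses A below $k^*$ ones and B above $k^*$ ones. At a *tie*, meaning exactly $k^*$ ones, she guesses A with probability $\nu^*$.
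- Player 2 chooses A with probability $p_{k^*}(B)/(p_{k^*}(A)+p_{k^*}(B))$, and then a uniform sequence from the chosen scenario.

The winning rate of Player 1 is $v^*=\sum_{k<k^*}p_k(A)+\nu^*p_{k^*}(A)$.

**General strategies:** A strategy of Player 1 consists of a random tuple $I=(i_1,\dots,i_N)$ of distinct indices and policies $\phi_I:\{0,1\}^N\to[0,1]$, which give the probability of guessing A. Its *guess function* is
$$F(T)=\mathbb E\,\phi_I(T_I),\qquad T_I=(T_{i_1},\dots,T_{i_N}).$$
The strategy is *optimal* if it wins with probability at least $v^*$ against every sequence. We write $|d|$ for the number of ones in a pattern $d$.

**Lemma 2.1.** *A strategy is optimal if and only if $F=v^*$ on $\mathcal K_A$ and $F=1-v^*$ on $\mathcal K_B$. Every policy used by an optimal strategy equals $1$ for $|d|<k^*$ and $0$ for $|d|>k^*$.*

*Proof.* An optimal strategy is a best response to the symmetric strategy of Player 2, against which it wins with probability $v^*$. That strategy has full support, so the winning rate equals $v^*$ on every sequence. The ratio $p_k(B)/p_k(A)$ is strictly increasing, so the best guess is unique away from ties. The converse is immediate. ∎

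**Definition 2.2.** Let $s(N,K_A,K_B,M)$ be the least number of different index sets used with positive probability by an optimal strategy.

### 2.2 Smallest nontrivial saving

Take $N=2$, $M$ even and $K_A+K_B=M$. Then $k^*=1$ and $\nu^*=1/2$. Divide the indices into $M/2$ fixed pairs, draw one pair uniformly, and keep the symmetric policy. The guess function is $1-|T|/M$, just as under uniform sampling. Thus $M/2$ samples can replace $\binom M2$.

### 2.3 Main theorem on the number of samples

**Theorem 2.1 (Lower bound).** *Under assumption (1), with $\kappa=\max(k^*,N-k^*)$,*
$$s(N,K_A,K_B,M)\ \ge\ \binom M\kappa\Big/\binom N\kappa^{2}.$$

The proof is in Appendix A.1.

**Remark.** If Player 1 may choose each index after seeing the previous bits, the same bound holds for the number of decision trees she must mix.

## 3 Limiting cases

### 3.1 Binomial Fisher games

**Notation:** Fix $N$ and $0<x_A<x_B<1$, and let $M\to\infty$ with $K_\theta/M\to x_\theta$. Define
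$$D_N^-=\liminf\frac{\log s}{\log M},\qquad D_N^+=\limsup\frac{\log s}{\log M}.$$
The symmetric equilibrium gives $D_N^+\le N$.

In this limit, $k^*$ and $\nu^*$ are defined by (2) with binomial probabilities. The parameters with $\nu^*=0$ are called *scars* in [1]. Away from the scars, the finite games eventually have threshold $k^*$, and their tie probabilities tend to $\nu^*$. The median bound of [1] and Theorem 2.1 then give
$$Nx_A-1\le k^*\le Nx_B+1,\qquad D_N^-\ge\max(k^*,N-k^*). \tag{3}$$

### 3.2 Checksum equilibria

**The Ansatz:** Identify the indices with $\mathbb Z_M$ and fix a set $\Sigma\subset\mathbb Z_M$ of size $M^{o(1)}$. Divide the $N$ positions of the sample into $n$ short blocks and some single positions.

*Game Table 1: Ansatz for an equilibrium with few samples.*

| Player 1 | Player 2 |
|---|---|
| Relabel the indices by a permutation drawn from a short list. | Choose the scenario as in the symmetric equilibrium. |
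| Draw $N$ distinct indices uniformly, subject to the sum in every block lying in $\Sigma$. | Choose a uniform sequence from that scenario. |
| Guess A below $k^*$ ones and B above $k^*$ ones. | |
| At a tie, guess A with a probability that depends on the indices and the observed pattern. | |

Each block saves a factor $M^{1-o(1)}$. We choose the tie-breaking rule so that, before relabelling, the guess function has low degree. A short list of permutations then makes it constant on each scenario.

### 3.3 Main theorems on checksum equilibria

**Theorem 3.1 (Sharp exponent for nearby scenarios).** *For every $x\in(0,1)$ and $\eta>0$ there are $\delta>0$ and $N_0$ with the following property. If $N\ge N_0$, $x-\delta\le x_A<x_B\le x+\delta$, and*
$$\nu^*(1-\nu^*)(x_B-x_A)\ge e^{-\delta N},$$
*then*
$$\big(\max(x,1-x)-\eta\big)N\ \le\ D_N^-\ \le\ D_N^+\ \le\ \big(\max(x,1-x)+\eta\big)N.$$

The densities may depend on $N$, so gaps of order $N^{-1/2}$ are included.

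**Theorem 3.2 (Saving for fixed scenarios).** *For every $0<x_A<x_B<1$ there are $c>0$ and $N_0$ such that $D_N^+\le(1-c)N$ whenever $N\ge N_0$ and $\nu^*(1-\nu^*)\ge e^{-cN}$.*

Appendices B and C develop the construction, and Appendix D completes both proofs.

**Remark.** For Lebesgue-almost every fixed $(x_A,x_B)$, we have $\nu^*(1-\nu^*)\ge N^{-3}$ for all large $N$ (Appendix A.3). The conditions on $\nu^*$ then hold. They also hold for fixed $x_A+x_B=1$ and large even $N$, where $\nu^*=1/2$.

### 3.4 An example on a scar

Some condition on $\nu^*$ is necessary.

**Proposition 3.3 (Majority voting).** *Let $N$ be odd and $x_A\in(0,1/2)$ transcendental. Suppose that $K_A+K_B=M$ and $K_A/M\to x_A$. For large $M$, every optimal strategy samples uniformly, so $s=\binom MN$.*

The proof is in Appendix A.2.

## 4 Interpretation of the results

**Sufficient statistics:** In the symmetric equilibrium, the order of the observed bits is ignored. Checksum equilibria use it at ties. There Player 1 is indifferent against her equilibrium opponent, so she can use this freedom to correct the bias of her sampling.

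**One more observation:** Take the games of Proposition 3.3 with $x_A$ close to $1/2$ and $N$ large. Reading $N+1$ bits does not improve the winning rate, since breaking a tie fairly amounts to discarding a random bit. It does, however, lower the exponent of the number of samples from $N$ to nearly $N/2$.

## 5 Future work and extension

- For a fixed gap between the densities, (3) and Theorem 3.2 leave the exact leading constant undetermined.
- The constructions take $M\to\infty$ first, and their constants are not explicit.
- Our bounds concern support size. We do not prove a corresponding lower bound on Shannon entropy.

## Appendix A: Proofs of the lower bounds

### A.1 Proof of Theorem 2.1

Write $T^R=\prod_{i\in R}T_i$. Gottlieb's theorem [10] states that, for $N\le K\le M-N$, the monomials $T^U$ with $|U|=N$ are linearly independent as functions on the sequences with $K$ ones.

Take an optimal strategy using $s$ samples, and expand $1-F=\sum_R G_RT^R$. By Lemma 2.1, this is a combination of indicators of patterns with at least $k^*$ ones. Hence $G_R\ne0$ only if $|R|\ge k^*$ and $R$ lies in one of the samples.

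On $\mathcal K_B$ we have $1-F=v^*$ and, for $|R|\le N$,
$$T^R=\binom{K_B-|R|}{N-|R|}^{-1}\sum_{U\supset R,\ |U|=N}T^U .$$
Comparing coefficients gives, for every $N$-set $U$,
$$\sum_{R\subset U}G_R\binom{K_B-|R|}{N-|R|}^{-1}=v^*\binom{K_B}{N}^{-1}\ne0 .$$
So every $N$-set meets some sample in at least $k^*$ indices. Each sample accounts for at most $\binom N{k^*}\binom{M-k^*}{N-k^*}$ such sets, which gives
$$s\ge\binom M{k^*}\Big/\binom N{k^*}^2.$$
Exchanging zeros with ones and A with B gives the same bound with $N-k^*$. ∎

**Adaptive sampling:** Against the symmetric strategy of Player 2, the next unread bit has the same conditional law at every index. Thus $v^*$ and Lemma 2.1 are unchanged for decision trees. Every monomial of $1-F$ contains the indices of the first $k^*$ ones on some branch, and a tree of depth $N$ has at most $\binom N{k^*}$ such index sets. The same count applies.

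### A.2 Proof of Proposition 3.3

Let Player 2 choose each scenario with probability $1/2$, and then a uniform sequence. The unique best policy is the majority rule $\phi(k)=\mathbb 1[k<N/2]$, and it wins with probability $v^*$. Every optimal strategy therefore uses this policy. By Lemma 2.1, it suffices to prove that the map
$$\mu\longmapsto\Big(\sum_{|S|=N}\mu(S)\,\phi(|T_S|)\Big)_{T\in\mathcal K_A}$$
is injective.

This map commutes with permutations. Its domain is a sum of pairwise non-isomorphic irreducible representations $V_0,\dots,V_N$ [17], where $V_j$ contains
$$\mu_j(S)=\prod_{a=1}^j\big(\mathbb 1[2a-1\in S]-\mathbb 1[2a\in S]\big).$$
So we need only check that no $\mu_j$ maps to zero.

Take $T$ with $T_{2a-1}=1$ and $T_{2a}=0$ for $a\le j$. The image of $\mu_j$ at $T$ is $\binom{M-2j}{N-j}\mathbb E\,\Delta^j\phi(Z)$. Here $\Delta$ is the forward difference and $Z$ is hypergeometric, with limit law $\mathrm{Binom}(N-j,x_A)$. The expectation tends to
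$$\frac{(N-j)!}{N!}f^{(j)}(x_A),\qquad f(x)=\Pr\big(\mathrm{Binom}(N,x)<N/2\big).$$
The polynomial $f$ has rational coefficients. It has degree $N$, because $f'$ is a nonzero multiple of $(x(1-x))^{(N-1)/2}$. Since $x_A$ is transcendental, none of the limits vanishes. ∎

### A.3 Distance from the scars

Move $(x_A,x_B)$ along a compact segment in direction $(1,1)$. For large $N$ we have $1\le k^*\le N-1$ on this segment. By (2), $k^*+\nu^*$ is continuous and strictly increasing. Between its integer values, its derivative is a weighted average of
$$(1-\nu^*)\frac{k^*}{x_\theta}+\nu^*\frac{N-k^*}{1-x_\theta}\ \ge 1,\qquad\theta\in\{A,B\}.$$
The part of the segment where $\nu^*(1-\nu^*)<N^{-3}$ therefore has length $O(N^{-2})$. The Borel–Cantelli lemma and Fubini's theorem prove the remark in Section 3.3.

## Appendix B: Construction of checksum equilibria

### B.1 Notation

Write $k=k^*$. A *layout* partitions the $N$ positions into $m=n_1$ singles and $n$ blocks. The block sizes form a set $\mathcal B$ of one or two integers, each at least $2$. There are $n_b\ge1$ blocks of size $b$, and $b_+=\max\mathcal B$. The layout is *admissible* if
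$$m\ge b_+,\qquad n+1\le k\le n+m-3.$$

For a density $x$, put $y=1-x$. Introduce variables $\rho=(\rho_b)_{b\in\mathcal B}$, set $\rho_1=0$, and define
$$q_{b,j}=x^jy^{b-j}+(-1)^j\rho_b,\qquad 
\langle\phi\rangle_x(\rho)=\sum_{d\in\{0,1\}^N}\phi(d)\prod_{\text{parts }\Gamma}q_{|\Gamma|,|d_\Gamma|}.$$
The product is called the *weight* of the pattern $d$. A *tie function* is a function that vanishes unless $|d|=k$.

### B.2 Polynomials produced by ties

We use two observations, valid for $x\ne0,1$ and $b\ge2$.

**A basis:** The polynomials
$$q_{b,1}^{\,j}\;q_{b,0}^{\lceil(h-j)/2\rceil}\;q_{b,2}^{\lfloor(h-j)/2\rfloor},\qquad 0\le j\le h, \tag{4}$$
form a basis of the polynomials of degree at most $h$ in $\rho_b$. Indeed, $q_{b,0}+q_{b,1}=y^{b-1}$ and $q_{b,1}+q_{b,2}=xy^{b-2}$, so the $j$-th polynomial vanishes to order exactly $j$ at the root of $q_{b,1}$. Each polynomial in (4) is the weight of a pattern on $h$ blocks with $h$ or $h-1$ ones.

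**Separating the scenarios:** For any $x'$,
$$x'\,(y^2q_{b,2}-xy\,q_{b,1})-(1-x')\,(x^2q_{b,0}-xy\,q_{b,1})=(x'-x)\rho_b. \tag{5}$$
The left side is a combination of weights of patterns on one block and two singles, each with two ones in total. Let $J_{x'}$ be the corresponding combination of pattern indicators. Its coefficients depend only on $x'$.

**Lemma B.1.** *Take an admissible layout and $x_A,x_B\in\mathbb C\setminus\{0,1\}$. Let $f_A,f_B$ be polynomials without constant term, of degree at most $n_b$ in each $\rho_b$. There is a tie function $\xi$ with*
$$\langle\xi\rangle_{x_\theta}=(x_B-x_A)f_\theta,\qquad\theta\in\{A,B\}. \tag{6}$$
*It can be chosen linear in $(f_A,f_B)$, holomorphic in $(x_A,x_B)$, and real for real data.*

*Proof.* Suppose that $f_B=0$ and $f_A=\rho_bf$ is a monomial. Expand $f$ in the bases (4) for $n-1$ blocks at density $x_A$. Put $J_{x_B}$ on the remaining block and two singles. The resulting patterns have between $n-1$ and $n+1$ ones.

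By admissibility, the other $m-2$ singles can complete each pattern to exactly $k$ ones. Divide its coefficient by the weight of these singles at $x_A$. Identity (5) gives (6). The case $f_A=0$ uses $-J_{x_A}$, and linearity finishes the proof. ∎

### B.3 From polynomials to equilibria

**Proposition B.2.** *Take a Binomial Fisher game with $\nu^*>0$ and an admissible layout. Suppose that two policies $\phi^-$ and $\phi^+$ have the following properties:*

1. *They equal $1$ for $|d|<k$, equal $0$ for $|d|>k$, and lie in $(0,1)$ at ties.*
2. *Their averages over the ties are, respectively, less than and greater than $\nu^*$.*
3. *The four polynomials $\langle\phi^\pm\rangle_{x_\theta}$ have total degree at most $t$.*

*Then $D_N^+\le N-n+b_+t$.*

*Proof.* Here $M$ is large, and constants $C$ may depend on everything except $M$, $K_A$ and $K_B$. Put $X_\theta=K_\theta/M$, and let $\phi$ be either policy. By Lemma B.1, we can change $\phi$ by $o(1)$ at ties so that both polynomials $\langle\phi\rangle_{X_\theta}$ have degree at most $t$.

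**Independent parts:** Let $L=\lceil(\log M)^N\rceil$. Choose $\Sigma\subset\mathbb Z_M$ of size $L$ on which every nontrivial character has an average of modulus at most $1/2$. A random set works, by Hoeffding's inequality and a union bound.

Draw the parts of $I$ independently. Singles are uniform, and each block is uniform among the tuples with sum in $\Sigma$. Repeated indices are allowed for now. There are $L^nM^{N-n}$ possible tuples, and any $b-1$ indices of a block of size $b$ are independent and uniform.

For $T\in\mathcal K_A\cup\mathcal K_B$, put $X=|T|/M$, $\chi_a=T_{i_a}-X$ and $\chi_R=\prod_{a\in R}\chi_a$. The indicator that a block $\Gamma$ shows a given pattern with $j$ ones is
$$X^j(1-X)^{b-j}+(-1)^{b-j}\chi_\Gamma+\sum_{\emptyset\ne R\subsetneq\Gamma}c_R(X)\chi_R . \tag{7}$$
The last sum has mean zero. With $\rho_b(T)=(-1)^b\,\mathbb E\chi_\Gamma$, we obtain
$$\mathbb E\,\phi(T_I)=\langle\phi\rangle_X(\rho(T)). \tag{8}$$
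On each $\mathcal K_\theta$, this is a polynomial in $T$ of degree at most $b_+t$. We must preserve this property while removing repeated indices.

**Two seminorms:** Let position $N$ be a single, and put $I'=(i_1,\dots,i_{N-1})$. For functions on $\mathcal K_A\cup\mathcal K_B$, write $f\equiv f'$ if their difference depends only on $X$. Define
$$\|f\|=\inf\{\max|g|:\ f\equiv\mathbb E\,g(I',T_{I'},X)\},$$
$$\|f\|_{\rm tie}=\inf\{\max|\xi|:\ f\equiv\mathbb E\,\xi(I',T_I),\ \ \xi(I',d)=0\text{ for }|d|\ne k\}.$$
Let $\mathsf{Rep}$ be the event that $I$ has a repeated index. We will prove
$$\big\|\mathbb E[\psi(I',T_I)\mathbb 1_{\mathsf{Rep}}]\big\|\le \frac CL\max|\psi|\quad\text{for every }\psi, \tag{9}$$
$$\|f\|_{\rm tie}\le C(\log M)^n\|f\|. \tag{10}$$

**Proof of (9):** If $I'$ has distinct entries, then $i_N$ repeats one of them with probability at most $N/M$. In that case its bit is already in $T_{I'}$. Averaging over $i_N$ gives a function $g$ bounded by $(N/M)\max|\psi|$.

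If $I'$ has a repetition, average over $i_N$ and split according to the first pair $a<a'$ with $i_a=i_{a'}$. On this event, the bit in position $a'$ can be read from position $a$. Now average over $i_{a'}$, given the other indices. It is uniform on at least $L$ values, and at most one of them contributes. This proves (9).

**Proof of (10):** Expand in the products $\chi_R$. It suffices to treat a term
$$\mathbb 1[X=X_\theta]\;\mathbb E[g(I_R)\chi_R],\qquad\emptyset\ne R\subset\{1,\dots,N-1\},\quad |g|\le1 .$$
Call a position of $R$ *free* unless it belongs to a block contained in $R$. A free index is uniform and independent of the other indices in $I_R$. Since $\mathbb E\chi_a=0$, we can centre $g$ in every free index without changing the term. A free factor $\chi_a$ may then be replaced by either $T_{i_a}$ or $T_{i_a}-1$.

We replace the factors on the blocks by pattern indicators, in three ways.

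*(i) Blocks contained in $R$.* Replace $\chi_\Gamma$ by $(-1)^{b-1}$ times the indicator of $10\cdots0$. By (7), this introduces error terms with smaller sets $R$ and bounded coefficients.

*(ii) Blocks partly contained in $R$.* Number the positions of the block $1,\dots,b$, with $1\in R$ and $b\notin R$. Up to a sign and a power of $1-X$, its factor may be replaced by $T_{i_1}Z$, where $Z=\prod_{1<a<b}(1-T_{i_a})$. Let $P$ act on the variable $i_1$ by
$$(Pg)(i_1)=\frac1L\sum_{\sigma\in\Sigma}g(\sigma-i_1-\dots-i_{b-1}).$$
Since $g$ is centred, the choice of $\Sigma$ gives
$$\max|P^jg|\le\min(1,\sqrt M\,2^{-j})\max|g|.$$
Hence $h=\sum_{j\ge0}P^jg$ satisfies $h-Ph=g$ and $\max|h|\le C\log M\,\max|g|$.

The indices $i_1$ and $i_b$ are exchangeable. So $g\,T_{i_1}Z$ may be replaced inside the expectation by $h\,(T_{i_1}-T_{i_b})Z$. This involves only patterns with exactly one $1$ in the block. The coefficient $h$ remains centred in the free indices of all other parts.

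*(iii) Blocks disjoint from $R$.* For each block size, insert the constant $1$, expanded in the basis (4) at density $X$. These blocks are independent of the rest, so weights may be replaced by pattern indicators.

Steps (ii) and (iii) are exact. There are now two cases, each proved by induction on $|R|$.

*Case 1: $R$ has a free position.* We may assume that $R$ contains a single $a$. Otherwise, move the free positions of one partly contained block to singles other than $N$. This is possible because $m\ge b_+$, and it does not change the term.

After (i)–(iii), the blocks carry between $n-2$ and $n$ ones. Each single other than $a$ and $N$ can be required to show either bit, at the cost of a factor $\pm1$, $X$ or $1-X$. By admissibility, we can bring the number of ones outside $\{a,N\}$ to $k-1$.

On the positions $(a,N)$, the patterns $10$ and $01$ contribute $(1-X)\chi_a$ and $-X\chi_a$. Since $X$ takes two separated values, their combinations give $\chi_a$ times any function of $X$, at bounded cost. This absorbs every coefficient that depends on $X$, including $\mathbb 1[X=X_\theta]$.

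We have obtained a tie function bounded by $C(\log M)^n$. The error terms from (i) have smaller sets $R$ that still contain $a$, so induction applies.

*Case 2: $R$ is a union of blocks.* Let $\theta'$ be the other scenario. Put $J_{X_{\theta'}}$ on one block $\Gamma\subset R$ and two singles. By (5) and (7), averaging over these singles gives
$$(-1)^b(X_{\theta'}-X)\chi_\Gamma+\sum_{\emptyset\ne R'\subsetneq\Gamma}c'_{R'}(X)\chi_{R'}.$$
The first summand vanishes in scenario $\theta'$.

Apply (i) and (iii) to the other blocks, and complete each pattern to $k$ ones as in Lemma B.1. Use the coefficients and normalizing factors for $X=X_\theta$. This bounded tie function produces the desired term together with bounded error terms. Each error term either has a free position, and is covered by Case 1, or is a union of fewer blocks. This proves (10).

**Removing repetitions:** Put $f_0=\mathbb E[\phi(T_I)\mathbb 1_{\mathsf{Rep}}]$. Given $f_j$, use (10) to choose a tie function $\xi_j$ with $\mathbb E\xi_j\equiv f_j$, and put $f_{j+1}=\mathbb E[\xi_j\mathbb 1_{\mathsf{Rep}}]$. By (9) and (10),
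$$\max|\xi_j|\le\big(C(\log M)^n/L\big)^{j+1}.$$
Since $n<N$, the sum $\xi=\sum_j\xi_j$ converges and is uniformly $o(1)$. Telescoping gives
$$\mathbb E\big[(\phi+\xi)(1-\mathbb 1_{\mathsf{Rep}})\big]\equiv\mathbb E\,\phi(T_I).$$

Condition $I$ on having distinct entries, an event of probability $1-o(1)$, and use the policy $\phi+\xi$. It takes values in $[0,1]$. By (8), its guess function has degree at most $b_+t$ on each $\mathcal K_\theta$. Its average value at ties differs from that of $\phi$ by $o(1)$.

**Relabelling:** Mix the strategies obtained from $\phi^-$ and $\phi^+$ so that the average value at ties is exactly the tie probability of the finite game. The guess function $F$ then has mean $v^*$ on $\mathcal K_A$ and mean $1-v^*$ on $\mathcal K_B$. By Lemma 2.1, its average over all permutations of the indices is optimal.

The permuted copies of $F$, restricted to $\mathcal K_A\cup\mathcal K_B$, lie in a space of dimension at most $2(M+1)^{b_+t}$. By Carathéodory's theorem, their average is a convex combination of at most $2(M+1)^{b_+t}+1$ of them. This optimal strategy uses at most $M^{N-n+b_+t+o(1)}$ samples. ∎

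## Appendix C: Bounds on the tie-breaking correction

Lemma B.1 can remove all terms of high degree, but the corrected policy must still lie in $[0,1]$. We now bound the correction. In Appendices C and D, constants do not depend on $N$.

### C.1 A majorant

**Notation:** Products over $b$ include $b=1$. Put
$$W_b(r)=\sum_{j=0}^b\binom bj|q_{b,j}|\,r^j,\qquad 
\mathcal W_x(\rho)=\inf_{r>0}\ r^{-k}\prod_bW_b(r)^{n_b}.$$
A layout has *margin* $\zeta>0$ if $n+\zeta N\le k\le N-n-\zeta N$.

**Lemma C.1.** *Fix $\mathcal B$, $\zeta>0$ and $x^0\in(0,1)$. For layouts with margin $\zeta$, complex $x$ near $x^0$ and all complex $\rho$, the infimum is attained in a fixed interval $[1/C,C]$. On this interval $W_b(r)\ge(1+|\rho_b|)/C'$. Changing $x$ by at most $\delta$ changes $\mathcal W_x$ by a factor $e^{O(\delta N)}$.*

*Proof.* We have $|q_{b,j}|\le1+|\rho_b|$, and
$$|q_{b,0}|+|q_{b,1}|\ge\max\big(|y|^{b-1},\,|\rho_b|-1\big)\ge(1+|\rho_b|)/C.$$
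For $r\le1$, it follows that $rW_b'/W_b\le1+O(r)$ for blocks, while $rW_1'/W_1=O(r)$. By the margin, the function being minimized is decreasing for small $r$. The same argument with $q_{b,b-1}$ and $q_{b,b}$ shows that it is increasing for large $r$.

The displayed inequality also gives the lower bound on $W_b$. Finally, changing $x$ by $\delta$ changes each $q_{b,j}$ by $O(\delta)$. ∎

### C.2 A small solution

We use the following standard consequence of Cartan's Theorem B and the open mapping theorem for Fréchet spaces [13].

**Extension theorem.** *Let $\Omega\subset\mathbb C^p$ be open and convex, $Y$ a closed analytic subset of $\Omega$, and $\Omega_0\subset\Omega$ compact. There is a constant $C$ such that every holomorphic function $\Xi$ on $\Omega$ agrees on $Y$ with a holomorphic function $\widetilde\Xi$ on $\Omega$ satisfying $\max_{\Omega_0}|\widetilde\Xi|\le C\sup_Y|\Xi|$.*

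**Lemma C.2.** *Fix $\mathcal B$, $x_A^0,x_B^0\in(0,1)$ and $\zeta,\varepsilon>0$. There are $\delta>0$ and $N_0$ such that the following holds for $N\ge N_0$, real $x_\theta$ with $|x_\theta-x_\theta^0|\le\delta$, and admissible layouts with margin $\zeta$. If the polynomials in Lemma B.1 are real and satisfy $|f_\theta|\le\mathcal W_{x_\theta}$ on $\mathbb C^{\mathcal B}$, then (6) has a real solution with $\max|\xi|\le e^{\varepsilon N}$.*

*Proof.* Keep $f_A,f_B$ fixed, and let $\xi_u$ be the solution from Lemma B.1 at complex densities $u=(u_A,u_B)$. Introduce variables $w_{b,j}$ and put
$$\Xi(u,w)=\sum_d\xi_u(d)\prod_{\text{parts }\Gamma}w_{|\Gamma|,|d_\Gamma|}.$$
Define
$$\Omega=\Big\{|u_\theta-x_\theta^0|<2\delta\ \text{ for both }\theta,\quad \sum_j\tbinom bj|w_{b,j}|<e^{\varepsilon/4}\ \text{ for all }b\Big\}.$$
Define the compact set $\Omega_0$ in the same way, with the bounds $\le\delta$ and $\le1$.

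Consider the points for which, for one of the two scenarios,
$$w_{b,j}=\tau_b\,z^j\,q_{b,j}(u_\theta,\rho_b) \tag{11}$$
with complex $\tau_b,z,\rho_b$. They form the union of two images of polynomial maps, so their closure is an algebraic set. Let $Y$ be its intersection with $\Omega$. None of $\Omega,\Omega_0,Y$ depends on $N$.

At a point (11),
$$\Xi=(u_B-u_A)\,z^k\prod_b\tau_b^{n_b}\,f_\theta(\rho).$$
If this point lies in $\Omega$, then $|\tau_b|W_b(|z|)<e^{\varepsilon/4}$. For small $\delta$, Lemma C.1 gives
$$|\Xi|\le e^{\varepsilon N/4}\,|f_\theta|/\mathcal W_{u_\theta}\le e^{\varepsilon N/2}.$$
By continuity, this holds on all of $Y$. The extension theorem gives $\widetilde\Xi$ bounded by $Ce^{\varepsilon N/2}$ on $\Omega_0$.

Fix $u=(x_A,x_B)$. The sets $\Omega,\Omega_0,Y$ are invariant under the rotations $w_{b,j}\mapsto\tau_bz^jw_{b,j}$ with $|\tau_b|=|z|=1$. Such a rotation multiplies $\Xi$ by $z^k\prod\tau_b^{n_b}$. Project $\widetilde\Xi$ onto this character by averaging. This preserves the bound and the values on $Y$, and leaves only monomials $w^\gamma$ with
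$$\sum_j\gamma_{b,j}=n_b\ \text{ for all }b,\qquad\sum_{b,j}j\,\gamma_{b,j}=k.$$

The number of tie patterns giving $w^\gamma$ is
$$N_\gamma=\prod_b\Big(n_b!\prod_j\tbinom bj^{\gamma_{b,j}}\big/\gamma_{b,j}!\Big).$$
Apply Cauchy's estimate with radii $|w_{b,j}|=\gamma_{b,j}/(n_b\binom bj)$. A multinomial law with $n_b$ trials, $b+1$ categories and integer mean gives that mean probability at least $(n_b+1)^{-b-1}$. So the coefficient of $w^\gamma$ has modulus at most $C(N+1)^Ce^{\varepsilon N/2}N_\gamma$.

Spread each coefficient equally over its $N_\gamma$ patterns. By homogeneity, the agreement with $\Xi$ on $Y$ implies (6). Taking real parts finishes the proof. ∎

### C.3 A criterion

Let $\phi_\nu$ be the threshold policy with constant value $\nu$ at ties.

**Proposition C.3.** *Fix $\mathcal B$, $x_A^0,x_B^0\in(0,1)$ and $\zeta,c>0$. Let $N$ be large, let $x_A<x_B$ be sufficiently close to $x_A^0,x_B^0$, and take an admissible layout with margin $\zeta$ and $t\le\min_{b\in\mathcal B}n_b$. Suppose that, for each $\theta$ and each $\nu\in[0,1]$, the polynomial $H=\langle\phi_\nu\rangle_{x_\theta}$ admits a real polynomial $\pi$ of total degree at most $t$ with*
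$$\pi(0)=H(0),\qquad |H-\pi|\le e^{-cN}\,\mathcal W_{x_\theta}\ \text{ on }\mathbb C^{\mathcal B}. \tag{12}$$
*If $\nu^*(1-\nu^*)(x_B-x_A)>2e^{-cN/2}$, then $D_N^+\le N-n+b_+t$.*

*Proof.* Take $\nu=\nu^*/2$ or $\nu=(1+\nu^*)/2$. After rescaling, Lemma C.2 with $\varepsilon=c/2$ gives a tie function with $\langle\xi\rangle_{x_\theta}=\pi-H$ in both scenarios and
$$\max|\xi|\le \frac{e^{-cN/2}}{x_B-x_A}<\frac{\nu^*(1-\nu^*)}2 .$$
Evaluating at $\rho=0$ shows that $\xi$ has average zero. The two policies $\phi_\nu+\xi$ therefore satisfy Proposition B.2. ∎

## Appendix D: Derivation of the exponents

**Notation:** Put
$$Q_b(z)=\sum_j\binom bjq_{b,j}z^j=(y+xz)^b+\rho_b(1-z)^b,\qquad Q=\prod_bQ_b^{n_b}.$$
Then $H=\sum_{u<k}[z^u]Q+\nu[z^k]Q$ and $Q(1)=1$. For any polynomial $S$ of degree at most $N$ and any $r>0$,
$$\Big|\sum_{u<k}[z^u]S+\nu[z^k]S\Big|\le|S(1)|+(N+1)\,r^{-k}\max_{|z|=r}|S(z)|. \tag{13}$$
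For $r\le1$ this follows from Cauchy's estimate. For $r\ge1$, apply that estimate to the complementary sum.

### D.1 Pairs and triples

For $0<x\le1/2$, define
$$(a_1,a_2,a_3)=\begin{cases}(1-3x,\ 0,\ x),&x\le1/3,\\ (0,\ 3x-1,\ 1-2x),&x\ge1/3.\end{cases}$$
Thus $a_1+2a_2+3a_3=1$ and $a_2+a_3=x$. The values of $\rho_b$ for which all $q_{b,j}$ are nonnegative form the intervals
$$\Pi_2=[-x^2,\,xy],\qquad\Pi_3=[-x^2y,\,x^3].$$

**Lemma D.1.** *For all complex $\rho$ and all $r>0$, we have $\prod_bW_b(r)^{a_b}\ge r^x$.*

*Proof.* First let $r\le1/3$. Then $W_1\ge y$, and for $b=2,3$,
$$W_b\ge br\,(|q_{b,0}|+|q_{b,1}|)\ge br\,y^{b-1}.$$
It remains to check that $y\log y+a_2\log2+a_3\log3\ge0$. For $x\le1/3$ this follows from $y\log y\ge-x$ and $\log3>1$. On $[1/3,1/2]$ the expression is convex in $x$. At $x=1/2$ it vanishes and has derivative $\log(16/9)-1<0$, so it is nonnegative on this interval.

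Now let $r\ge1/3$. We show that $W_b\ge r^{bx}$ whenever $a_b>0$. For $b=1$, and for $\rho_b\in\Pi_b$, this is Jensen's inequality, because the numbers $\binom bjq_{b,j}$ form a probability distribution with mean $bx$. Replacing $\rho_b$ by its real part cannot increase $W_b$, so we may take $\rho_b$ real.

To the left of $\Pi_3$, the slope of $W_3$ in $\rho_3$ is at most $1-3r-3r^2-r^3<0$. To the right, it is at least $1-3r+3r^2+r^3>0$. So the minimum lies in $\Pi_3$.

The piecewise linear function $W_2$ has its minimum at a zero of some $q_{2,j}$. The only such zero that can lie outside $\Pi_2$ is $-y^2$. Put $\omega=1-2x\in[0,1/3]$. At that point,
$$W_2=r(1+\omega+\omega r)\ge r(1+4\omega/3)\ge r\,3^{\omega}\ge r^{2x}.$$
The middle inequality follows from the convexity of $3^\omega$ and from $(13/9)^3>3$. ∎

### D.2 Proof of Theorem 3.1

The lower bound follows from (3). For the upper bound, exchanging zeros and ones lets us assume $x\le1/2$. We may also assume $\eta<1$.

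**The layout:** Put
$$(\alpha_1,\alpha_2,\alpha_3)=(1-\eta)(a_1,a_2,a_3)+\eta(1,0,0).$$
Let $\mathcal B=\{b\in\{2,3\}:a_b>0\}$ and $n_b=\lfloor\alpha_bN\rfloor$ for $b\in\mathcal B$. Then $n=(1-\eta)xN+O(1)$ and $m\ge\alpha_1N\ge\eta N$. By (3), for small $\delta$ and large $N$ this layout is admissible with margin $\eta x/2$.

Below, $o(N)/N\to0$ as $\delta\to0$ and $N\to\infty$, uniformly in $\theta$, $\nu$ and $\rho$.

**Near the real intervals:** Let $\mathcal E(\Lambda)$ be the product, over $b\in\mathcal B$, of the interiors of the Bernstein ellipses of parameter $\Lambda$ around $\Pi_b$. Fix $\Lambda>1$ so that each factor of $\mathcal E(\Lambda^2)$ lies within distance $\sigma=\alpha_1xy/4$ of $\Pi_b$.

Let $\rho$ lie in the closure of $\mathcal E(\Lambda^2)$ and let $|z|=1$. At density $x$,
$$|Q_1(z)|\le e^{-xy|1-z|^2/2},\qquad |Q_b(z)|\le1+2\sigma|1-z|^2\quad(b\in\mathcal B).$$
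The second bound holds because $|Q_b(z)|\le1$ for $\rho_b\in\Pi_b$. The product of these bounds, with multiplicities $n_b$, is at most $1$. Replacing $x$ by $x_\theta$ multiplies each bound by at most $1+O(\delta)$. So (13) gives
$$|H|\le e^{o(N)}\quad\text{on the closure of }\mathcal E(\Lambda^2). \tag{14}$$

**Away from the real intervals:** Work first at density $x$. Let $r$ range over the compact interval from Lemma C.1, and define
$$\mu(\rho)=\min_r r^{-x}\prod_bW_b(r)^{\alpha_b},\qquad
\mu'(\rho)=\min_r\max_{|z|=r}r^{-x}\prod_b|Q_b(z)|^{\alpha_b}.$$
We claim that $\mu>1$ and $\mu'<\mu$ outside $\prod_{b\in\mathcal B}\Pi_b$.

By Lemma D.1, the expression minimized in $\mu$ is at least $\big((y+xr)/r^x\big)^\eta$, which exceeds $1$ unless $r=1$. At $r=1$ we have $W_b(1)\ge Q_b(1)=1$, with equality for a block only if $\rho_b\in\Pi_b$. This proves $\mu>1$.

Next, $|Q_b(z)|\le W_b(r)$ on $|z|=r$. Equality for $b=1$ forces $z=r$. Equality for a block then forces its nonzero $q_{b,j}$ to have a common argument. Since $Q_b(1)=1$, this means $\rho_b\in\Pi_b$. Taking a minimizing $r$ for $\mu$ proves $\mu'<\mu$.

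To make these bounds uniform, divide $q_{b,j}$ by $1+|\rho_b|$ and add a circle at infinity to each $\rho_b$-plane. The normalized expressions extend continuously to this compactification. They are jointly continuous in the density and the exponents, and the normalized $\mu$ is positive. At infinity the coefficients alternate in sign, so $\mu'/\mu<1$ there too. Moreover,
$$\mu\ge C^{-1}\prod_b(1+|\rho_b|)^{\alpha_b}.$$

Write $|\rho|=\max_b|\rho_b|$. Compactness and (13) now give $c_1>0$ such that, for small $\delta$ and large $N$,
$$\mathcal W_{x_\theta}\ge(2+|\rho|)^{c_1N},\qquad
|H|\le1+(N+1)e^{-c_1N}\mathcal W_{x_\theta}\qquad\text{outside }\mathcal E(\Lambda). \tag{15}$$
Since $\mu\ge1$ everywhere, we also have $\mathcal W_{x_\theta}\ge e^{-o(N)}$ for all $\rho$.

**Truncation:** Expand $H$ in products of Chebyshev polynomials for the intervals $\Pi_b$. A function that is holomorphic and bounded by $V$ on a Bernstein ellipse of parameter $\Lambda^2$ has $j$-th coefficient at most $2V\Lambda^{-2j}$ in modulus [18, Theorem 8.1]. Applying this in each variable, (14) bounds a coefficient of total degree $j$ by $e^{o(N)}\Lambda^{-2j}$.

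A product of Chebyshev polynomials of total degree $j$ is bounded by $\Lambda^j$ on $\mathcal E(\Lambda)$, and by $(2+|\rho|)^{C_1j}$ everywhere, for a constant $C_1$. Put
$$t=\lfloor\tau N\rfloor,\qquad \tau=\min\Big(\eta,\ \frac{c_1}{2C_1},\ \frac12\min_{b\in\mathcal B}\alpha_b\Big).$$
Let $\pi_0$ be the truncation of the expansion at total degree $t$. Then
$$|H-\pi_0|\le e^{o(N)}\Lambda^{-t}\ \text{ on }\mathcal E(\Lambda),\qquad
|\pi_0|\le e^{o(N)}(2+|\rho|)^{c_1N/2}\ \text{ everywhere}.$$

Set $\pi=\pi_0+H(0)-\pi_0(0)$, and note that $0\in\mathcal E(\Lambda)$. These estimates and (15) give (12), with a constant $c>0$ that does not depend on small $\delta$ or large $N$.

Decrease $\delta$ so that $\delta<c/3$ and Proposition C.3 applies with $x_A^0=x_B^0=x$. It gives
$$D_N^+\le N-n+3t\le(1-x+4\eta)N+2.$$
Since $\eta$ was arbitrary, the theorem follows. ∎

### D.3 Proof of Theorem 3.2

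**The layout:** Use $n=\lfloor\alpha N\rfloor$ blocks of one size $b$, and put $t=\lfloor n/(2b)\rfloor$. We first choose $b$ large and then $\alpha$ small. By (3), the layout is then admissible with a fixed margin for large $N$.

Write $x=x_\theta$, and let $\lambda=ky/((N-k)x)$ be the minimizer of $r^{-k}(y+xr)^N$. By (3), it stays in a compact subset of $(0,\infty)$. Choose $\beta<1$ with $|1-\lambda|\le\beta^2(1+\lambda)$ for both scenarios and all large $N$. Then choose $b\ge2$ with $9\beta^b\le1/(12b)$.

**One block:** Put
$$W=W_b(\lambda),\qquad G=(y+x\lambda)^b,\qquad U=|\rho|\,\beta^b(1+\lambda)^b.$$
Depending on the sign of $\operatorname{Re}\rho$, we have $|q_{b,j}|\ge|\rho|$ for all even $j$ or for all odd $j$. Hence
$$W\ge|\rho|\,\frac{(1+\lambda)^b-|1-\lambda|^b}2\ge\frac{|\rho|(1+\lambda)^b}3 .$$
It follows that $U\le3\beta^bW$ and $G\le|Q_b(\lambda)|+U\le W+U$.

**Truncation:** Write $H=\sum_jh_j\rho^j$ and $\pi=\sum_{j\le t}h_j\rho^j$. The coefficient of $\rho^j$ in $Q$ is
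$$\binom nj(1-z)^{bj}(y+xz)^{N-bj}.$$
On $|z|=\lambda$, either $|1-z|\le\beta(1+\lambda)$, or $z$ is bounded away from $\lambda$. In the second case, $|y+xz|\le(1-c_0)(y+x\lambda)$ for a constant $c_0>0$. For small $\alpha$ we have $(1-c_0)^m\le\beta^{bn}$. Combining the two cases with (13) gives, for $j\ge1$,
$$|h_j\rho^j|\le(N+1)\,\lambda^{-k}(y+x\lambda)^m\binom njU^jG^{n-j}.$$
Moreover,
$$\sum_{j>t}\binom njU^jG^{n-j}\le2^{-t}(G+2U)^n\le2^{-t}(1+9\beta^b)^nW^n\le2e^{-n/(4b)}W^n .$$

**Comparison with the majorant:** Put $r=\lambda e^v$. Relative to its minimum, $r^{-k}(y+xr)^N$ grows by a factor at least $\exp(c_2N\min(v^2,|v|))$, for a constant $c_2>0$. The remaining factor $\big(W_b(r)/(y+xr)^b\big)^n$ changes by a factor at most $e^{bn|v|}$. For small $\alpha$, minimizing over $v$ gives
$$\mathcal W_x\ge e^{-Cn^2/N}\,\lambda^{-k}(y+x\lambda)^mW^n,$$
where $C$ does not depend on $\alpha$.

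Take $\alpha\le1/(8bC)$. Then
$$|H-\pi|\le2(N+1)e^{-n/(8b)}\mathcal W_x,$$
which gives (12). Proposition C.3 yields $D_N^+\le N-n+bt\le N-n/2$. The theorem follows with a sufficiently small $c$. ∎

## References

1. J. Konczer, *Statistical Games*, arXiv:2402.15892, 2024.
2. J. von Neumann, Various techniques used in connection with random digits, *NBS Applied Mathematics Series* 12 (1951).
3. D. Blackwell and M. A. Girshick, *Theory of Games and Statistical Decisions*, Wiley, 1954.
4. K.-C. Li, Minimaxity for randomized designs: some general results, *Ann. Statist.* 11 (1983), 225–239.
5. N. Kallus, *On the Optimality of Randomization in Experimental Design: How to Randomize for Minimax Variance and Design-Based Inference*, arXiv:2005.03151.
6. T. Sudijono, E. Dobriban and E. Tchetgen Tchetgen, *Sharp Minimax Theory for Randomized Experiments*, arXiv:2608.13822.
7. H. P. Wynn, Convex sets of finite population plans, *Ann. Statist.* 5 (1977), 414–418.
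8. I. Althöfer, On sparse approximations to randomized strategies and convex combinations, *Linear Algebra Appl.* 199 (1994).
9. R. J. Lipton and N. E. Young, Simple strategies for large zero-sum games with applications to complexity theory, *STOC*, 1994.
10. D. H. Gottlieb, A certain class of incidence matrices, *Proc. Amer. Math. Soc.* 17 (1966).
11. R. Impagliazzo, P. Pudlák and J. Sgall, Lower bounds for the polynomial calculus and the Gröbner basis algorithm, *Comput. Complexity* 8 (1999).
12. M. A. Forbes, A. Shpilka, I. Tzameret and A. Wigderson, *Proof Complexity Lower Bounds from Algebraic Circuit Complexity*, arXiv:1606.05050.
13. R. C. Gunning and H. Rossi, *Analytic Functions of Several Complex Variables*, Prentice-Hall, 1965.
14. J.-B. Bost, Germs of analytic varieties in algebraic varieties: canonical metrics and arithmetic algebraization theorems, in *Geometric Aspects of Dwork Theory*, de Gruyter, 2004.
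15. S. Finski, *Submultiplicative Norms and Filtrations on Section Rings*, arXiv:2210.03039.
16. N. Alon and Y. Roichman, Random Cayley graphs and expanders, *Random Structures Algorithms* 5 (1994).
17. G. D. James, *The Representation Theory of the Symmetric Groups*, Springer, 1978.
18. L. N. Trefethen, *Approximation Theory and Approximation Practice*, SIAM, 2013.
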